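\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Rc}{\mathcal R}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Impulse Control with Stochastic Delays, Countably Many\\ Priority Fees and No Cap on Pending Orders}
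\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergault, Hafsi and S\'anchez-Betancourt characterized the value of a mixed control problem with stochastic execution delays as the unique viscosity solution of a quasi-variational inequality. They assume finitely many priority fees, a finite cap $K$ on pending orders, and uniform ellipticity. We remove these three restrictions, for continuous data, bounded execution intensities and a coercive cost of continuous trading. With a finite cap, quadratic penalties are allowed. Without a cap, we require rewards that are bounded in the state, costs per order and intensities that are bounded and bounded away from zero, and some regularity at maturity. The terminal condition then changes if there are infinitely many fees: the payoff is replaced by the best payoff attainable through undelayed trades at cluster points of the fee menu. The capped values converge to the uncapped one, with error $O(1/\log K)$ if all but finitely many fees are cluster points. This order cannot be improved. For a single arbitrage opportunity and $N$ levels with common fee $p$ and intensity $\ell$, the loss is asymptotic to $4pe^{-\ell T}/\log\min(N,K)$.
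\end{abstract}

\noindent\textbf{Keywords:} impulse control with delay, priority fees, viscosity solutions, comparison principle, face-lift, decentralized exchanges.

\section{Introduction}

An order sent to a decentralized exchange (DEX) waits for a random time, and its sender can shorten the wait by paying a priority fee. Bergault, Hafsi and S\'anchez-Betancourt \cite{BHS} model an agent who sends such orders while trading continuously on a centralized exchange (CEX). Each of $N$ fee levels has its own Poisson execution clock, and at most $K$ orders may be pending. Their main result \cite[Proposition 3.4 and Theorem 3.5]{BHS} is stated for finite $N$ and $K$ and a uniformly elliptic diffusion. It says that the value function is the unique viscosity solution of a Hamilton--Jacobi--Bellman quasi-variational inequality (HJBQVI) whose terminal value is the payoff $g$. The bounds $N$ and $K$ are modelling devices, so it is natural to ask what happens without them. We show that the characterization survives, but that its terminal condition changes when both are removed.

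Our contributions are the following.
\begin{enumerate}
\item For $K<\infty$ and $N\le\infty$, we prove the characterization with no ellipticity and with quadratic penalties. We assume continuous data and a coercive cost for the trading rate (Assumption \ref{A}). Some condition of the latter kind is needed even in the setting of \cite{BHS}; see Remark \ref{rem:hyp}.
\item For $K=\infty$, we prove the characterization under the additional Assumption \ref{B}. Its main requirements are rewards that are bounded in the state, and costs per order and intensities that are bounded above and away from zero. The terminal value is $g$ if $N<\infty$. If $N=\infty$, it is an explicit face-lift $\hat g\ge g$, and no solution in our growth class has terminal value $g$ unless $\hat g=g$ (Theorem \ref{thm:main}).
\item Under the same assumptions, the finite models converge to the uncapped one. If all but finitely many fees are cluster points of the menu, as for the rational fees in an interval, the cap costs $O(1/\log K)$ (Theorem \ref{thm:rate}). An example shows that this order is sharp (Proposition \ref{prop:example}).
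\end{enumerate}

Mathematically, the difficulty is that submission is free, since fees are paid at execution. The uniqueness argument of \cite{BHS} gains strictness from the number of unused slots, which has no analogue when $K=\infty$. The expected fee of an order is a substitute, but it vanishes at maturity. In addition, the total execution rate is unbounded and the set of pending configurations is not compact. Our comparison proof mixes the supersolution with a strict one, using a weight that grows slowly with the expected number of outstanding executions. Mixing with a constant weight is a classical device, both in impulse control \cite{Ishii,Seydel} and for unbounded controls \cite{DL}. Face-lifts are familiar from constrained hedging \cite{BCS} and from impulse control without delay. Here one appears although every order has a mean delay bounded away from zero.

The closest work is \cite{BHS}, which builds on the model of \cite{CSB} with one pending order and an uncontrolled stochastic delay. For deterministic delays, \cite{BP} treats a bounded number of pending orders on a finite horizon, \cite{OS} allows any number on an infinite horizon, and \cite{HH} lets the impulse be chosen at execution. The recent paper \cite{SY} allows a continuum of fees for a single pending order and writes a formal HJB equation. We know of no earlier uniqueness theorem with controlled stochastic delays and no cap.

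Financially, the face-lift says that duplicates can replace priority near a deadline. By sending copies of an order at an accelerating pace, the agent obtains exactly one execution with probability close to one, at any fee that is a cluster point. This effect relies on the independence of the clocks in the model. Redundant transactions also arise from competition between traders \cite{MSM}, whereas our model has a single agent.

Section \ref{sec:form} sets up the problem and Section \ref{sec:visc} states the results. Section \ref{sec:app} treats the CEX-DEX model and the sharp example. The longer proofs are in Appendix \ref{app}.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\br x=(1+|x|^2)^{1/2}$ and $\Lambda(x)=1+\log\br x$. The constant $C$ may change from line to line, and $C_R$ may also depend on $R$. Constants derived from Assumption \ref{B} do not depend on $K$.

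\section{Problem Formulation}\label{sec:form}

Fix $T,\hat V>0$ and $N,K\in\{1,2,\dots\}\cup\{\infty\}$. The \emph{levels} are the integers $1\le i\le N$. Level $i$ has a fee $p_i$ and an intensity $\ell_i>0$. The fees lie in a compact set $P\subset\R_+$, and $\ell^*:=\sup_i\ell_i<\infty$. Put $\ell_*:=\inf_i\ell_i$. We work on the canonical space of a Brownian motion $W$ and Poisson processes $\Pi^i$ of intensities $\ell_i$, all independent. Let $\mathbb G^t$ be the augmented filtration of their increments after time $t$.

A \emph{book} $\mu=(n_i,\zeta_i)_i$ lists the number $n_i$ and the net volume $\zeta_i\in[-n_i\hat V,n_i\hat V]$ of the orders pending at each level. Set
\[
m=m(\mu):=\sum_i n_i,\qquad \Phi=\Phi(t,\mu):=m(\mu)(T-t).
\]
Let $\Bc_K$ be the set of books with $m$ finite and $m\le K$, and let $\varnothing$ be the empty book. Submitting $\xi\in[-\hat V,\hat V]$ at level $i$ replaces $(n_i,\zeta_i)$ by $(n_i+1,\zeta_i+\xi)$, and gives the book $\mu\oplus(i,\xi)$. Emptying level $i$ gives $\mu^{-i}$.

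A strategy $\alpha\in\Ac(t,\mu)$ has two parts. The first is a real $\mathbb G^t$-progressive trading rate $\nu$ with $\E\int_t^T\nu_s^2\ud s<\infty$. The second is a sequence of orders $(\tau_k,I_k,\xi_k)_{k\ge1}$. The $\tau_k\in[t,T]$ are nondecreasing stopping times, and the level $I_k$ and size $\xi_k$ are known at $\tau_k$. An order with $\tau_k=T$ is not submitted. We require that almost surely only finitely many orders are submitted, and that the right-continuous book process $\mu_s$ stays in $\Bc_K$.

The state starts from $X_t=x\in\R^d$, and between executions it follows
\[
\mathrm dX_s=b(s,X_s,\nu_s)\ud s+\sigma(s,X_s,\nu_s)\ud W_s .
\]
Suppose that $\Pi^i$ jumps at time $s$ and that level $i$ holds $(n,\zeta)$ with $n\ge1$ just before $s$. Then the level is emptied, the state jumps to $\Gamma(s,X_{s-},\zeta)$, and the agent pays $c(s,X_{s-},n,\zeta,p_i)$. These are the dynamics encoded by the HJBQVI of \cite{BHS}: orders at one level are netted, and no separate bound on the total volume is imposed.

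Let $\Rc_s$ be $\int_t^sf(r,X_r,\nu_r)\ud r$ minus the costs paid in $(t,s]$. The criterion and the value function are
\[
J(t,x,\mu;\alpha):=\E\big[\Rc_T+g(X_T)\big],\qquad v(t,x,\mu):=\sup_{\alpha\in\Ac(t,\mu)}J(t,x,\mu;\alpha).
\]
We write $v_K$ or $v_{N,K}$ when needed, and $\Nc$ for the number of orders executed in $(t,T]$. The \emph{null strategy} has $\nu=0$ and submits nothing. A strategy is \emph{efficient} if it does at least as well as the null strategy. Since an order may be submitted at once,
\begin{equation}\label{eq:mono}
v(t,x,\mu\oplus(i,\xi))\le v(t,x,\mu).
\end{equation}

In the assumptions below, $L\ge1$ and $\kappa>0$ are constants. The inequalities are required for all finite $1\le n\le K$, all $|\zeta|,|\zeta'|\le n\hat V$ and all $p,p'\in P$.

\begin{assumption}\label{A}\leavevmode
\begin{itemize}
\item[(A1)] The maps $b,\sigma,\Gamma,f,g,c$ are continuous.
\item[(A2)] $b$ and $\sigma$ are $L$-Lipschitz in $x$, and $|\Gamma(t,x,\zeta)-\Gamma(t,y,\zeta')|\le L(|x-y|+\br x|\zeta-\zeta'|)$.
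\item[(A3)] $|b(t,x,a)|\le L(\br x+|a|)$, $|\sigma|\le L\br x$, $|\Gamma|\le L(\br x+|\zeta|)$ and $|c|\le Ln\br x$.
\item[(A4)] $|f(t,x,a)-f(t,y,a)|\le L(\br x+\br y+|a|)|x-y|$ and $|g(x)-g(y)|\le L(\br x+\br y)|x-y|$.
\item[(A5)] $g\le L\br x$ and $-L(\br x^2+a^2)\le f(t,x,a)\le L\br x-\kappa a^2$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{B}\leavevmode
\begin{itemize}
\item[(B1)] $\ell_*>0$.
\item[(B2)] $|g|\le L$, $f(t,x,0)\ge-L$, $f(t,x,a)\le L-\kappa a^2$ and $\kappa n\le c\le Ln$.
\item[(B3)] $g$ is $L$-Lipschitz, $|\Gamma(t,x,\zeta)-\Gamma(T,x,\zeta)|\le L(\br x+|\zeta|)\sqrt{T-t}$, and
\[
|c(t,x,n,\zeta,p)-c(T,y,n,\zeta,p')|\le Ln\big(\sqrt{T-t}+|x-y|+|p-p'|\big).
\]
\end{itemize}
\end{assumption}

\emph{Assumption \ref{A} is always in force, and Assumption \ref{B} is in force whenever $K=\infty$.}

\begin{remark}\label{rem:hyp}
Compared with \cite[Assumption 2.1]{BHS}, Assumption \ref{A} drops ellipticity, the sign of $c$ and the global Lipschitz bounds on the rewards. It adds joint continuity, Lipschitz dependence on the volume, a bound on $\sigma$ that is uniform in $a$, and (A5). Some restriction on the trading rate is unavoidable. The data $d=1$, $b=a$, $\sigma=1$, $\Gamma=x$, $f=c=0$, $g=\tanh$ satisfy the assumptions of \cite{BHS}. Yet $v=1$ for all $t<T$, so the terminal condition fails.
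\end{remark}

\begin{proposition}\label{prop:moments}
Each strategy determines a unique state process. If $K<\infty$ and $r\ge2$, then
\begin{equation}\label{eq:mom}
\E\sup_s\br{X_s}^r\le C\Big(\br x^r+\E\Big[\Big(\int_t^T\nu_s^2\ud s\Big)^{r/2}\Big]\Big).
\end{equation}
For every $K$, with $C$ independent of $K$,
\begin{equation}\label{eq:log}
\E\sup_s\Lambda(X_s)\le\Lambda(x)+C\Big(1+\E\Big[\Nc+\int_t^T\nu_s^2\ud s\Big]\Big).
\end{equation}
\end{proposition}

\begin{proof}
There are finitely many executions, and between them the equation has Lipschitz coefficients. If $K<\infty$, the jumps have total rate at most $K\ell^*$ and size at most $C\br{X_{s-}}$. The Burkholder--Davis--Gundy and Gronwall inequalities then give \eqref{eq:mom}. For \eqref{eq:log}, apply It\^o's formula to $\Lambda(X)$. By (A3), the drift is at most $C(1+|\nu|)$, the Brownian integrand is bounded, and an execution of $n$ orders adds at most $Cn$.
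\end{proof}

For $u=u(t,x,\mu)$ and smooth $\varphi$, define
\begin{align*}
\Lc^a\varphi&:=b(t,x,a)\cdot D\varphi+\tfrac12\operatorname{Tr}\big(\sigma\sigma^\top(t,x,a)D^2\varphi\big),\qquad
\Hc\varphi:=\sup_{a\in\R}\{\Lc^a\varphi+f(t,x,a)\},\\
\Jc u(t,x,\mu)&:=\sum_{i:\,n_i>0}\ell_i\big[u(t,\Gamma(t,x,\zeta_i),\mu^{-i})-u(t,x,\mu)-c(t,x,n_i,\zeta_i,p_i)\big],\\
\Mc u(t,x,\mu)&:=\sup_{i,\ |\xi|\le\hat V}u(t,x,\mu\oplus(i,\xi))\quad\text{if }m<K,\qquad \Mc u:=-\infty\quad\text{if }m=K.
\end{align*}
By (A3) and (A5), the supremum in $\Hc$ can locally be restricted to a compact set. It is therefore attained, and it is continuous in $(t,x,D\varphi,D^2\varphi)$.

\begin{lemma}[Barrier]\label{lem:barrier}
For every $B\ge1$ there are $\eta_0>0$ and a function $\psi$, smooth in $(t,x)$ and uniformly Lipschitz in $x$, such that for all $a$
\begin{equation}\label{eq:barrier}
\partial_t\psi+\Lc^a\psi+f(\cdot,a)+\Jc\psi\le-\eta_0(1+m+a^2),\qquad \Mc\psi\le\psi-\eta_0(T-t).
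\end{equation}
If $K<\infty$, then $B\br x\le\psi\le C\br x$. If $K=\infty$, then $\psi$ does not depend on $x$ and $B-\Phi/B\le\psi\le C$.
\end{lemma}

\begin{proof}
For $K<\infty$ we use the number $K-m$ of unused slots, as in \cite{BHS}. Take
\[
\psi=Be^{\lambda(T-t)}(\br x+K-m)+B'(T-t).
\]
The first expression in \eqref{eq:barrier} is at most $Be^{\lambda(T-t)}((C-\lambda)\br x+C|a|)-\kappa a^2-B'$. Choose $\lambda=C$ and then $B'$ large. A submission lowers $\psi$ by at least $1$.

For $K=\infty$, take $\psi=B+(L+1)(T-t)-\kappa'\Phi$ with $\kappa'=\min\{1/B,\kappa/(2T),\kappa\ell_*/4\}$. Then $\Jc\psi\le-\kappa\ell_*m/2$, so the first expression is at most $-1-\kappa\ell_*m/4-\kappa a^2$. A submission lowers $\psi$ by $\kappa'(T-t)$.
\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
If $K<\infty$, efficient strategies satisfy $\E\int_t^T\nu_s^2\ud s\le C\br x^2$, and
\begin{equation}\label{eq:GA}
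-C\br x^2\le v\le C\br x.
\end{equation}
Under Assumption \ref{B}, for every $K\le\infty$,
\begin{equation}\label{eq:GB}
-C(1+\Phi)\le v\le C-\Phi/C,
\end{equation}
and efficient strategies satisfy
\begin{equation}\label{eq:budget}
\E\Big[\Nc+\int_t^T\big(\nu_s^2+m(\mu_s)\big)\ud s+\sum_k(T-\tau_k)\Big]\le C\big(1+\Phi(t,\mu)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $K<\infty$ and take $B=L$ in Lemma \ref{lem:barrier}. It\^o's formula and \eqref{eq:mom} give $J\le\psi-\eta_0\E\int\nu^2$. The null strategy earns at least $-C\br x^2$. This proves the first two claims.

Under Assumption \ref{B} we have $J\le L(1+T)-\kappa\E[\Nc+\int\nu^2]$. An order pending at level $i$ at a stopping time $\tau$ is executed by $T$ with conditional probability $1-e^{-\ell_i(T-\tau)}$. This lies between $(T-\tau)/C$ and $\ell^*(T-\tau)$. Hence the null strategy earns at least $-C(1+\Phi)$, and every strategy has $C\,\E\Nc\ge\Phi+\sum_k\E(T-\tau_k)$. Compensating the clocks gives $\E\Nc\ge\ell_*\E\int m(\mu_s)\ud s$. These bounds imply \eqref{eq:GB} and \eqref{eq:budget}.
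\end{proof}

\section{Viscosity Characterization of the Value Function}\label{sec:visc}

\subsection{Dynamic Programming Principle}

We use the standard conditioning argument (see \cite{CTT}) at deterministic times $s$ only. The sample space is the product of the paths up to $s$ and the increments after $s$. Fixing the first factor turns the part of $\alpha$ after $s$ into an element of $\Ac(s,\mu_s)$. By pathwise uniqueness, the conditional law of the system is that of the system started from $(s,X_s,\mu_s)$ under this strategy. We call this \emph{freezing at $s$}. It applies for every $K$.

\begin{theorem}[Dynamic programming]\label{thm:dpp}
Let $K<\infty$. Then $v$ is uniformly continuous in $(t,x,(\zeta_i))$ for $t\in[0,T]$ and bounded $x$, uniformly in the counts $(n_i)$. For every $\alpha\in\Ac(t,\mu)$ and every stopping time $\theta\in[t,T]$,
\begin{equation}\label{eq:dpp}
J(t,x,\mu;\alpha)\le\E\big[\Rc_\theta+v(\theta,X_\theta,\mu_\theta)\big]\le v(t,x,\mu).
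\end{equation}
\end{theorem}

\begin{proof}
(1) Take two initial conditions with the same counts, with $|x|,|x'|\le R$ and $|x-x'|+\sum_i|\zeta_i-\zeta_i'|\le\delta$. They have the same admissible strategies. Under a common strategy with $\E\int\nu^2\le C_R$, the execution times agree and the executed volumes differ by at most $\delta$. By (A2), \eqref{eq:mom} and Gronwall's lemma, $\E\sup_s|X_s-X_s'|^2\le C_R\delta^2$.

By (A4), the expected rewards differ by at most $C_R\delta$. The expected costs are uniformly close as $\delta\to0$, because $c$ is uniformly continuous on compact sets and has linear growth, and the execution rate is at most $K\ell^*$. So $J$ is continuous in $(x,\zeta)$, uniformly in $t$, in the counts and in such strategies. By Lemma \ref{lem:growth}, the same holds for $v$.

(2) Put $Y_s=\Rc_s+v(s,X_s,\mu_s)$, and fix a deterministic $s$ and $\eps>0$. There are countably many count vectors. By (1), we can partition $\R^d\times\Bc_K$ into countably many Borel cells, on each of which one strategy starting at $s$ is $\eps$-optimal. Follow $\alpha$ up to $s$. Then use these strategies on the first $j$ cells and the null strategy elsewhere. Letting $j\to\infty$ and $\eps\to0$ gives $\E Y_s\le v(t,x,\mu)$. Applying this inequality after freezing at an earlier time shows that $Y$ is a supermartingale. Since $\E Y_T=J$, \eqref{eq:dpp} holds at deterministic times.

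(3) Let $|x|\le R$ and $s=t+h\le T$. For efficient $\alpha$ we have $\E\Rc_s\le C_Rh$ and $\E|X_s-x|\le C_R\sqrt h$. Outside an event of probability at most $K\ell^*h$, nothing is executed in $(t,s]$, and then $v(s,X_s,\mu_s)\le v(s,X_s,\mu)$ by \eqref{eq:mono}. Steps (1) and (2), with \eqref{eq:GA} and \eqref{eq:mom}, give $v(t,x,\mu)\le v(s,x,\mu)+o(1)$ uniformly as $h\to0$. The null strategy gives the reverse inequality, using \eqref{eq:mom} with $r=4$.

Thus $v$ has the stated continuity, and $Y$ is right-continuous. Optional sampling yields \eqref{eq:dpp}.
\end{proof}

\subsection{PDE Characterization and Comparison Principle}

The HJBQVI is
\begin{equation}\label{eq:qvi}
\min\big\{-\partial_tu-\Hc u-\Jc u,\ u-\Mc u\big\}=0\qquad\text{on }(0,T)\times\R^d\times\Bc_K.
\end{equation}
For finite $N$ and $K$ it is the system of \cite{BHS}. In the next definition, semicontinuity and test functions refer to $(t,x)$ with $\mu$ fixed. No regularity in $\mu$ is required.

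\begin{definition}[Viscosity solution]
A real function $u$ is a \emph{subsolution} of \eqref{eq:qvi} if $u$ and $\Mc u$ are upper semicontinuous, and $\partial_t\varphi+\Hc\varphi+\Jc u\ge0$ at every point where $u>\Mc u$ and a function $\varphi\in C^{1,2}$ touches $u(\cdot,\cdot,\mu)$ locally from above.

A real function $w$ is a \emph{supersolution} if it is lower semicontinuous, $w\ge\Mc w$, and $\partial_t\varphi+\Hc\varphi+\Jc w\le0$ at every point where $\varphi\in C^{1,2}$ touches $w(\cdot,\cdot,\mu)$ locally from below. A \emph{solution} is both.
\end{definition}

Let $P_\infty$ be the set of \emph{cluster points} of the menu, that is, the limits of subsequences of $(p_i)$. It is empty exactly when $N<\infty$. A \emph{plan} is a finite, possibly empty, sequence of \emph{batches} $(n^k,\zeta^k,p^k)_{1\le k\le r}$ with $n^k\ge1$, $|\zeta^k|\le n^k\hat V$ and $p^k\in P_\infty$. Put $y_0=x$ and $y_k=\Gamma(T,y_{k-1},\zeta^k)$. The \emph{face-lift} of $g$ is
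\begin{equation}\label{eq:facelift}
\hat g(x):=\sup_{\text{plans}}\Big\{g(y_r)-\sum_{k=1}^rc(T,y_{k-1},n^k,\zeta^k,p^k)\Big\}.
\end{equation}
We say that $u$ has \emph{terminal value} $g_0$ if, for every $x_0$,
\begin{equation}\label{eq:terminal}
u(t,x,\mu)\to g_0(x_0)\qquad\text{as }x\to x_0\text{ and }(1+m(\mu))(T-t)\downarrow0.
\end{equation}
For $K<\infty$ this is convergence as $t\uparrow T$, uniformly in the book.

\begin{proposition}\label{prop:visc}
The value function is continuous in $(t,x,(\zeta_i))$ for $t<T$ and is a solution of \eqref{eq:qvi}. Its terminal value is $g$ if $K<\infty$, and $\hat g$ if $K=\infty$.
\end{proposition}

\begin{proof}
See Appendices \ref{app:visc}--\ref{app:cap}.
\end{proof}

\begin{theorem}[Comparison principle]\label{thm:comp}
Let $u$ be a subsolution and $w$ a supersolution of \eqref{eq:qvi}. Suppose that one of the following holds:
\begin{enumerate}
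\item[(a)] $K<\infty$, Assumption \ref{A} holds, $u\le C\br x$ and $w\ge-C\br x^2$;
\item[(b)] $K=\infty$, Assumptions \ref{A} and \ref{B} hold, $u\le C-\Phi/C$ and $w\ge-C(1+\Phi)$.
\end{enumerate}
Suppose also that, for every $x_0$,
\begin{equation}\label{eq:termcomp}
\limsup\big[u(t,x,\mu)-w(t,y,\mu)\big]\le0\qquad\text{as }x,y\to x_0\text{ and }(1+m(\mu))(T-t)\downarrow0.
\end{equation}
Then $u\le w$ on $(0,T)\times\R^d\times\Bc_K$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:comp}.
\end{proof}

\begin{theorem}[Characterization]\label{thm:main}
Let $N,K\le\infty$. Suppose that Assumption \ref{A} holds, and also Assumption \ref{B} if $K=\infty$. Consider the functions that satisfy, for some $C$, the bounds \eqref{eq:GA} if $K<\infty$ and the bounds \eqref{eq:GB} if $K=\infty$. In this class, $v$ is the unique solution of \eqref{eq:qvi} with terminal value
\[
g\quad\text{if }\min(N,K)<\infty,\qquad\qquad \hat g\quad\text{if }N=K=\infty.
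\]
If $N=K=\infty$ and $\hat g\ne g$, no solution in this class has terminal value $g$.
\end{theorem}

\begin{proof}
We have $\hat g=g$ when $N<\infty$. The first claim therefore follows from Lemma \ref{lem:growth}, Proposition \ref{prop:visc} and Theorem \ref{thm:comp}.

For the second, let $w$ be such a solution with terminal value $g$. Its restriction to $\Bc_{K'}$ is a supersolution for each finite cap $K'$, so $w\ge v_{K'}$. Theorem \ref{thm:rate} below gives $w\ge v_\infty$. Taking terminal values yields $g\ge\hat g$, and hence $g=\hat g$.
\end{proof}

\begin{remark}
Neither the decay in \eqref{eq:GB} nor (B1) can simply be dropped. Take $K=\infty$, $b=\sigma=g=0$, $f=-a^2$, $\Gamma=x$ and $c=n$. Then $v=-\sum_in_i(1-e^{-\ell_i(T-t)})$. The zero function is another solution with the same terminal value, since $\Mc0=0$. If $\ell_*=0$, then $\Mc v=v$, and the bounded perturbation $v+(T-t)$ is also a solution.
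\end{remark}

\subsection{On the Cost of the Cap}

For $0<h\le1/2$, with the convention $\operatorname{dist}(p,\emptyset)=\infty$, set
\[
\omega(h):=\frac1{\log(1/h)}+\inf_{\eps>0}\Big(\eps+h\,\#\{i:\operatorname{dist}(p_i,P_\infty)>\eps\}\Big).
\]
The cardinality is finite because $P$ is compact. Hence $\omega(h)\to0$ as $h\to0$.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{A} and \ref{B} hold. There is $\gamma>0$ such that, for every $R\ge2$ and all sufficiently large finite $K$,
\begin{equation}\label{eq:rate}
0\le(v_{N,\infty}-v_{N,K})(t,x,\mu)\le C_R\,\omega(K^{-\gamma})\qquad\text{if }|x|\le R,\ m(\mu)\le R,\ t\le T-1/R.
\end{equation}
The right side is $O(1/\log K)$ if $p_i\in P_\infty$ for all but finitely many $i$. Moreover, if $v_{N,K}$ uses the first $N$ levels of an infinite menu, then $v_{N,K}\uparrow v_{\infty,\infty}$ pointwise as $N,K\to\infty$.
\end{theorem}

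\begin{proof}
See Appendix \ref{app:cap}.
\end{proof}

\section{CEX-DEX Optimal Trading Problem}\label{sec:app}

\subsection{Model Setup}

In \cite[Section 4]{BHS}, the state $x=(s,q,z)$ consists of a Brownian CEX price $S$, the inventory $Q$, and a DEX price $Z$ that reverts linearly to $S$ with additive noise. The inventory has drift $\nu$. In a pool of depth $\mathsf d$, executing the volume $\zeta$ adds $\zeta$ to $Q$ and $2z^{3/2}\zeta/\mathsf d$ to $Z$. Before fees, it yields the cash flow
\[
\Upsilon(\zeta,z)=\frac{\mathsf d^2}{\zeta-\mathsf d/\sqrt z}+\mathsf d\sqrt z.
\]
The running reward is $-\nu(s+k\nu)-\phi q^2$ and the terminal payoff is $qs-\Xi q^2$, where $k>0$ and $\phi,\Xi\ge0$. The inventory carries no noise and the penalties are quadratic, so this model does not satisfy the standing assumptions of \cite{BHS}.

The process $Z$ can become negative, so the pool formulas need a cutoff. In these two formulas we replace $z$ by its projection $\bar z$ on an interval $[z_-,z_+]\subset(0,\infty)$. We take $K<\infty$ with $K\hat V<\mathsf d/\sqrt{z_+}$. Integration by parts gives
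\[
\E\Big[Q_TS_T-\int_t^T\nu_rS_r\ud r\Big]=qs+\E\sum_{\text{executions}}\zeta S.
\]
The value is therefore $qs+v$, where $v$ corresponds to
\[
f=-ka^2-\phi q^2,\qquad g=-\Xi q^2,\qquad c=np-\Upsilon(\zeta,\bar z)-\zeta s.
\]
These data satisfy Assumption \ref{A}. So Theorem \ref{thm:main} characterizes the capped model, with this cutoff, for every $N\le\infty$. They do not satisfy Assumption \ref{B}, and we make no claim about this model without a cap.

\subsection{A Single Arbitrage Opportunity}

Consider an opportunity worth $G$. The first executed order captures it, and later executions only pay their fees. Formally,
\[
d=1,\quad b=\sigma=0,\quad f=-a^2,\quad\Gamma=1,\quad g(x)=G\min(x^+,1),\quad c(t,x,n,\zeta,p)=np.
\]
Take an infinite menu with $\ell_*>0$, and suppose that $p:=\inf_ip_i$ satisfies $0<p<G$ and $p\in P_\infty$. Both assumptions hold with $P=[p,\sup_ip_i]$, and $\hat g(0)=G-p>0=g(0)$.

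No strategy started at $0$ earns more than $G-p$. By Proposition \ref{prop:visc}, an agent with $N=K=\infty$ can approach this amount even after waiting until just before $T$. So $v_{\infty,\infty}(0,0,\varnothing)=G-p$. Put
\[
\Delta_{N,K}:=G-p-v_{N,K}(0,0,\varnothing),\qquad M:=\min(N,K).
\]

\begin{proposition}\label{prop:example}
As $M\to\infty$ through finite values,
\[
\liminf\ \Delta_{N,K}\log M\ \ge\ 4p\,(\ell_*/\ell^*)^2e^{-\ell^*T}.
\]
If $p_i=p$ and $\ell_i=\ell$ for all $i$, then $\Delta_{N,K}\sim4pe^{-\ell T}/\log M$.
\end{proposition}

\begin{proof}
(1) Fix a strategy and let $\Delta=G-p-J$ be its loss. Let $\theta$ be the first execution time, with $\theta=\infty$ if there is none, and let $k_s\le M$ be the number of occupied levels. Set $F(s)=\P(\theta>s)$ and $H(s)=\E[k_s(k_s-1);\theta>s]$. Then
\[
\Delta\ge(G-p)F(T)+p\,\E(\Nc-1)^+.
\]
The first execution has intensity between $\ell_*k_s$ and $\ell^*k_s$. If it occurs at $s$, each other occupied level is executed by $T$ with probability at least $1-e^{-\ell_*(T-s)}$. Hence
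\begin{equation}\label{eq:overshoot}
\Delta\ge p\ell_*\int_0^TH(s)\big(1-e^{-\ell_*(T-s)}\big)\ud s.
\end{equation}
Also $-F'\le\ell^*\E[k_s;\theta>s]\le\ell^*MF$. So $F>0$ and $F(T-1/M)\le e^{\ell^*}F(T)\le C\Delta$.

Since $k\le1+\sqrt{k(k-1)}$, the Cauchy--Schwarz inequality gives $-F'\le\ell^*(F+\sqrt{FH})$. Therefore $y(s):=(e^{\ell^*s}F(s))^{1/2}$ satisfies $y(0)=1$ and $-y'\le\frac12\ell^*e^{\ell^*T/2}\sqrt H$. Integrate over $[0,T-1/M]$. Using Cauchy--Schwarz again, \eqref{eq:overshoot} and $(1-e^{-z})^{-1}\le1+1/z$, we get
\[
1\le\sqrt\Delta\,\bigg[C+\frac{\ell^*e^{\ell^*T/2}}{2\sqrt{p\ell_*}}\Big(T+\frac{\log(TM)}{\ell_*}\Big)^{1/2}\bigg].
\]
This proves the lower bound.

(2) For identical levels, rescale time so that $\ell=1$, and write $u=T-s$. For large $M$ put
\[
u_0=(\log M)^{-2},\quad u_1=2/M,\quad A=\log(u_0/u_1),\quad\lambda(u)=\frac2{u(1+\log(u/u_1))}.
\]
Then $A\sim\log M$, and $\lambda(u)$ increases to $M$ as $u$ decreases to $u_1$. Take $\nu=0$ and submit one order at time $0$. While $u_1\le u\le u_0$ and nothing has been executed, add orders at new levels so that $\lceil\lambda(u)\rceil$ are pending at almost every time. In this window,
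\[
F(T-u)\le e^{-(T-u_0)}\exp\Big(-\int_u^{u_0}\lambda\Big)=e^{-(T-u_0)}\Big(\frac{1+\log(u/u_1)}{1+A}\Big)^2.
\]
A first execution before the window causes no loss. First executions inside the window contribute at most
\[
p\int_{u_1}^{u_0}F(T-u)(\lambda^2+\lambda)\,u\ud u\le\frac{4pe^{-(T-u_0)}A}{(1+A)^2}+pu_0.
\]
The remaining event has probability at most $(1+A)^{-2}$, and its conditional loss is at most $G+2p$. The total loss is at most $(4pe^{-T}+o(1))/\log M$.
\end{proof}

The order $1/\log K$ in Theorem \ref{thm:rate} is therefore attained, for instance by the menu of all rational fees in an interval $[p,p']$. In this example with $K=\infty$, convergence in $N$ is also no faster than logarithmic. This does not contradict the plateau in $N$ observed numerically in \cite{BHS}, which concerns a finite cap and different data.

\section{Conclusions}

Under Assumption \ref{A}, the viscosity characterization of \cite{BHS} needs neither ellipticity nor a finite fee menu. With Assumption \ref{B} added, it does not need a cap on pending orders either. Removing one of the bounds $N$ and $K$ leaves the terminal condition intact, while removing both replaces the payoff by its face-lift. The finite models converge to this limit, and the convergence can be logarithmically slow. The uncapped problem with rewards that are unbounded in the state is not treated here.

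\appendix
\section{Proofs of the Results in Section \ref{sec:visc}}\label{app}

\subsection{Viscosity Solution}\label{app:visc}

We first prove Proposition \ref{prop:visc} for $K<\infty$. Theorem \ref{thm:dpp} gives the continuity of $v$ and $\Mc v$ and the terminal value $g$. Inequality \eqref{eq:mono} gives $v\ge\Mc v$.

Let $\varphi$ touch $v(\cdot,\cdot,\mu)$ at $(t,x)$, and put
\begin{align*}
G^a(s,y):={}&(\partial_t+\Lc^a)\varphi(s,y)+f(s,y,a)\\
&+\sum_{i:\,n_i>0}\ell_i\big[v(s,\Gamma(s,y,\zeta_i),\mu^{-i})-\varphi(s,y)-c(s,y,n_i,\zeta_i,p_i)\big].
\end{align*}
The function $\sup_aG^a$ is continuous, and equals $\partial_t\varphi+\Hc\varphi+\Jc v$ at $(t,x)$.

For small $r>0$ and a strategy $\alpha$, let $\theta$ be the earliest of four times: $t+r$, the exit of $X$ from the open ball of radius $r$ about $x$, the first submission, and the first execution. Let $\mathsf E$ be the event that an execution occurs at $\theta$. Set $U=v(\theta,X_\theta,\mu^{-i})$ if level $i$ is executed at $\theta$, and $U=\varphi(\theta,X_\theta)$ on $\mathsf E^c$. It\^o's formula and compensation give
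\begin{equation}\label{eq:ito}
\E[\Rc_\theta+U]=v(t,x,\mu)+\E\int_t^\theta G^{\nu_s}(s,X_s)\ud s,\qquad\P(\mathsf E)\le K\ell^*\,\E[\theta-t].
\end{equation}

\emph{Supersolution.} Let $\varphi$ touch from below, and suppose that $G^a(t,x)>0$ for some $a$. Take $\nu=a$ and submit nothing. For small $r$, we have $U\le v(\theta,X_\theta,\mu_\theta)$ and the integral in \eqref{eq:ito} is positive. This contradicts \eqref{eq:dpp}.

\emph{Subsolution.} Let $\varphi$ touch from above. Adding $(s-t)^2+|y-x|^4$, we may assume that the contact is strict. Suppose that $v>\Mc v$ and $\sup_aG^a<0$ at $(t,x)$. Then there are $r,\eta>0$ such that $\sup_aG^a\le-\eta$ and $\Mc v\le\varphi-\eta$ on the cylinder $\{t\le s\le t+r,\ |y-x|\le r\}$, and $v\le\varphi-\eta$ on its top and lateral boundary.

By \eqref{eq:mono}, every strategy satisfies $v(\theta,X_\theta,\mu_\theta)\le U-\eta\mathbf 1_{\mathsf E^c}$. So \eqref{eq:dpp} and \eqref{eq:ito} give
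\[
J(t,x,\mu;\alpha)\le v(t,x,\mu)-\eta\big(\E[\theta-t]+\P(\mathsf E^c)\big)\le v(t,x,\mu)-\frac\eta{1+K\ell^*}.
\]
Taking the supremum over $\alpha$ gives a contradiction.\qed

\subsection{Terminal Condition}\label{app:term}

Assumption \ref{B} holds in this subsection and the next. A plan with more than $r_0:=\lceil2L/\kappa\rceil$ orders in total is worse than the empty plan. So \eqref{eq:facelift} can be restricted to plans with $\sum_kn^k\le r_0$. It follows that $\hat g$ is Lipschitz and $|\hat g|\le L$. Adding a batch at the start of a plan shows that
\begin{equation}\label{eq:excessive}
\hat g(\Gamma(T,x,\zeta))-c(T,x,n,\zeta,p)\le\hat g(x)\qquad\text{for }p\in P_\infty.
\end{equation}

The next two lemmas use the same localization. For $0<T-t\le h\le1/2$, set $\varrho=h^{-1/8}$ and
\[
\mathsf L=\Big\{\sup_s\br{X_s}\le\varrho\Big\},\qquad
Z^*=\sup_s\Big|\int_t^s\mathbf 1_{\{\br{X_r}\le\varrho\}}(b\ud r+\sigma\ud W_r)\Big|.
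\]
If $\E\Nc\le C(1+\Phi)$ and $\E\int\nu^2\le C$, then \eqref{eq:log}, Markov's inequality and (A3) give
\begin{equation}\label{eq:local}
\P(\mathsf L^c)\le\frac{C(\Lambda(x)+\Phi)}{\log(1/h)},\qquad\E Z^*\le C\varrho\sqrt h.
\end{equation}

\begin{lemma}\label{lem:upper}
If $0<T-t\le h\le1/2$, then $v_\infty(t,x,\mu)\le\hat g(x)+C\Lambda(x)\omega(h)$.
\end{lemma}

\begin{proof}
By \eqref{eq:mono} we may take $\mu=\varnothing$. Fix an efficient strategy and $\eps>0$. Call a level \emph{exceptional} if $\operatorname{dist}(p_i,P_\infty)>\eps$, and let $N_\eps$ be the number of such levels. Let $\mathsf G$ be the part of $\mathsf L$ on which $\Nc\le\varrho$ and no exceptional clock jumps in $(t,T]$. By \eqref{eq:budget} and \eqref{eq:local},
\[
\P(\mathsf G^c)\le C\Lambda(x)/\log(1/h)+C/\varrho+\ell^*hN_\eps.
\]
On $\mathsf G^c$ we have $\Rc_T+g(X_T)-\hat g(x)\le C$.

On $\mathsf G$, we follow the process $\hat g(X_s)$ minus the costs paid so far. It increases by at most $CZ^*$ on each of the at most $\varrho+1$ intervals between executions. By \eqref{eq:excessive} and (B3), an execution of $n$ orders increases it by at most $Cn(\varrho\sqrt h+\eps)$. Since $g\le\hat g$, $f\le L$ and $\E\Nc\le C$,
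\[
J-\hat g(x)\le C\big(\P(\mathsf G^c)+h+\varrho^2\sqrt h+\eps\big).
\]
Now $\varrho^2\sqrt h=h^{1/4}$. Optimizing over $\eps$ proves the claim.
\end{proof}

\begin{lemma}[Duplication]\label{lem:lower}
There is $C_0$ with the following property. Let $D$ be an integer with $2^{-D}\le T-t\le h\le1/2$, and let $m(\mu)+C_02^{(r_0+1)D}\le K\le\infty$. Then
\[
v_K(t,x,\mu)\ge\hat g(x)-C\Big(\Phi(t,\mu)+\frac{\Lambda(x)}{\log(1/h)}\Big).
\]
\end{lemma}

\begin{proof}
Fix $\eps>0$ and a plan with $r$ batches and at most $r_0$ orders. A \emph{copy} of batch $k$ consists of $n^k$ orders of size $\zeta^k/n^k$, sent together to an unused level $i$ with $|p_i-p^k|\le\eps$. Infinitely many such levels are available because $p^k\in P_\infty$.

\emph{The strategy.} Take $\nu=0$. For $1\le k\le r$ and $0\le j<D$, put
\[
h_{k,j}=2^{-kD-j},\qquad\delta_j=\frac2{D-j}.
\]
Stage $(k,j)$ is the interval $(T-h_{k,j},T-h_{k,j}/2]$. The $D$ stages with a given $k$ form window $k$. The windows are consecutive and lie in $(t,T)$. At the start of stage $(k,j)$, if no copy of batch $k$ has been executed, submit $\lceil2\delta_j/(\ell_*h_{k,j})\rceil$ new copies of it.

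We have $\delta_j/h_{k,j}\ge1$, and $\delta_j$ increases with $j$. So at most $C\delta_j/h_{k,j}$ copies of batch $k$ are submitted up to and including stage $(k,j)$. The total number of orders is thus at most $C_02^{(r_0+1)D}$, and the strategy is admissible.

\emph{Number of executions.} Fix $k$. For $0\le j\le D$, the probability that no copy is executed in the first $j$ stages of window $k$ is at most
\[
\exp\Big(-\sum_{l<j}\delta_l\Big)\le F_j:=\Big(\frac{D-j+1}{D+1}\Big)^2.
\]
The first execution therefore occurs in stage $(k,j)$ with probability at most $CF_j\delta_j$. At that moment, at most $C\delta_j/h_{k,j}$ copies are pending and the remaining time is at most $h_{k,j}$. So the conditional expected number of further executions is at most $C\delta_j$. If no copy is executed in the window, the conditional expected number of later executions is at most $C$. Writing $E_k$ for the number of executed copies, we obtain
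\[
\E(E_k-1)^+\le C\sum_{j<D}F_j\delta_j^2+CF_D\le C/D,
\]
because $F_j\delta_j^2\le16/(D+1)^2$ and $F_D=(D+1)^{-2}$.

Let $\Nc_0$ be the number of initial orders that are executed, so that $\E\Nc_0\le\ell^*\Phi$. Let $\mathsf G$ be the event that $\Nc_0=0$ and every batch is executed exactly once, within its own window. Since $\Nc\le r_0+r_0\sum_k(E_k-1)^++\Nc_0$, we get
\[
\E[(1+\Nc)\mathbf 1_{\mathsf G^c}]\le C(\Phi+1/D),\qquad\E\Nc\le C(1+\Phi).
\]

\emph{The payoff.} On $\mathsf G\cap\mathsf L$, the batches are executed in the planned order. By (A2), (B3) and induction on $k\le r_0$, the state after the $k$th execution is within $C(Z^*+\varrho\sqrt h)$ of $y_k$. So $\Rc_T+g(X_T)$ falls short of the payoff of the plan by at most $C(Z^*+\varrho\sqrt h+\eps)$.

On $\mathsf G\setminus\mathsf L$ the shortfall is at most $C$, and on $\mathsf G^c$ it is at most $C(1+\Nc)$. Take expectations, and use \eqref{eq:local} and $1/D\le C/\log(1/h)$. Finally let $\eps\to0$ and take the supremum over plans.
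\end{proof}

Taking $h=T-t\le1/2$ in the two lemmas gives
\[
|v_\infty(t,x,\mu)-\hat g(x)|\le C\big(\Phi(t,\mu)+\Lambda(x)\,\omega(T-t)\big).
\]
Hence $v_\infty$ has terminal value $\hat g$ in the sense of \eqref{eq:terminal}.

\subsection{Removal of the Cap}\label{app:cap}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $\gamma=1/(2r_0+5)$ and $h=K^{-\gamma}$, with $K$ so large that $h\le1/R$. Let $(t,x,\mu)$ be as in \eqref{eq:rate}, and let $\alpha$ be efficient for the uncapped problem. By \eqref{eq:budget},
\[
\int_{T-h}^{T-h^2}\E\Phi(s,\mu_s)\,\frac{\mathrm ds}{T-s}\le C_R,\qquad
\sum_{h^{-3}\le k\le h^{-4}}\frac1k\cdot k\,\E(T-\tau_k)\le C_R.
\]
The weights $\mathrm ds/(T-s)$ and $1/k$ both have total mass of order $\log(1/h)$. So there are deterministic $s\in[T-h,T-h^2]$ and $k\in[h^{-3},h^{-4}]$ with
\begin{equation}\label{eq:pigeon}
\E\Phi(s,\mu_s)+k\,\E(T-\tau_k)\le C_R/\log(1/h).
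\end{equation}
Put $\mathsf E=\{\tau_k\le s\}$ and $\theta=\tau_k\wedge s$. Markov's inequality gives $\P(\mathsf E)\le C_R/(kh^2)\le C_Rh$.

On $\mathsf E$, the payoff of $\alpha$ after $\theta$ is at most $C$. On $\mathsf E^c$, we freeze at $s$ and apply Lemma \ref{lem:upper}. This gives
\[
J(t,x,\mu;\alpha)\le\E\Big[\Rc_\theta+C\mathbf 1_{\mathsf E}+\mathbf 1_{\mathsf E^c}\big(\hat g(X_s)+C\Lambda(X_s)\omega(h)\big)\Big].
\]

Now keep $\nu$ and only the first $k-1$ orders of $\alpha$. This does not change $X$ or $\Rc$ on $[t,\theta]$, nor $\mu_s$ on $\mathsf E^c$. The new book never holds more than $R+k\le2k$ orders. Put $D=\lceil\log_2h^{-2}\rceil$. By the choice of $\gamma$, we have $2k+C_02^{(r_0+1)D}\le K$ for large $K$.

Apply \eqref{eq:dpp} with cap $K$ to this strategy. Bound $v_K$ at time $\theta$ from below by \eqref{eq:GB} on $\mathsf E$, and by Lemma \ref{lem:lower} on $\mathsf E^c$. We obtain
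\[
v_K(t,x,\mu)\ge\E\Big[\Rc_\theta-C\mathbf 1_{\mathsf E}\big(1+k(T-\tau_k)\big)+\mathbf 1_{\mathsf E^c}\big(\hat g(X_s)-C\Phi(s,\mu_s)-C\Lambda(X_s)\omega(h)\big)\Big].
\]
By \eqref{eq:log} and \eqref{eq:budget}, $\E\Lambda(X_s)\le C_R$. Subtracting the two estimates and using \eqref{eq:pigeon} gives $J-v_K\le C_R\omega(h)$. This proves \eqref{eq:rate}. If $p_i\in P_\infty$ for all but finitely many $i$, then $\omega(h)\le1/\log(1/h)+Ch$, which gives the stated order.

For the last claim, fix a finite cap $K$ and a strategy for the infinite menu. Switch to the null strategy when it first tries to use a level above $N$. The probability of a switch tends to zero as $N\to\infty$, since only finitely many orders are submitted. A switch lowers the payoff by at most $C+LK$. The new strategy may still observe the unused clocks. Conditioning on these independent processes shows that it earns at most $v_{N,K}$. Hence $v_{N,K}\uparrow v_{\infty,K}$. We conclude by \eqref{eq:rate} and monotonicity in $N$ and $K$.
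\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:visc} for $K=\infty$]
By \eqref{eq:rate}, $v_K\to v_\infty$ locally uniformly on $[0,T)\times\R^d$, uniformly over books with bounded $m$. So $v_\infty$ has the stated continuity. For each $\mu$, the functions $\Mc v_K$ and $\Jc v_K$ converge locally uniformly to $\Mc v_\infty$ and $\Jc v_\infty$, which are therefore continuous. We have $v_\infty\ge\Mc v_\infty$ by \eqref{eq:mono}.

A strict local extremum of $v_\infty(\cdot,\cdot,\mu)-\varphi$ is a limit of local extrema of $v_K(\cdot,\cdot,\mu)-\varphi$. If $v_\infty>\Mc v_\infty$ at the limit point, then $v_K>\Mc v_K$ at these points for large $K$. The inequalities of Appendix \ref{app:visc} thus pass to the limit. The terminal value was identified in Appendix \ref{app:term}.
\end{proof}

\subsection{Uniqueness}\label{app:comp}

We use the parabolic theorem on sums \cite[Theorem 8.3]{CIL}, in the following time-reversed form. Let $U$ and $-V$ be upper semicontinuous, let $\pi$ be $C^1$, and suppose that
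\[
U(t,x)-V(t,y)-\pi(t)-\tfrac j2|x-y|^2
\]
has an interior local maximum. Suppose that, near this point, the time components of the superjets of $U$ are bounded below, and those of the subjets of $V$ are bounded above, whenever the function values and the other components are bounded. Then at this point the closed parabolic superjet of $U$ contains some $(q_1,j(x-y),A_1)$, and the closed subjet of $V$ contains some $(q_2,j(x-y),A_2)$, with
\begin{equation}\label{eq:sums}
q_1-q_2=\pi'(t),\qquad e_1^\top A_1e_1-e_2^\top A_2e_2\le3j|e_1-e_2|^2\quad\text{for all }e_1,e_2\in\R^d.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Choose $\psi\ge u$ from Lemma \ref{lem:barrier}. The function $\min(w,\psi)$ is a supersolution, because $\Mc$ is monotone and $\Jc$ is monotone among functions that agree at the point of evaluation. It satisfies the lower growth bound. It also satisfies \eqref{eq:termcomp}, since $u\le\psi$ and $\psi$ is Lipschitz in $x$. We may therefore assume that $w\le\psi$.

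\medskip\noindent\emph{Step 1: a strict supersolution.} Let $0<\eps<1$. If $K<\infty$, put $\rho=\eps$. If $K=\infty$, choose $C_1$ with $\psi-w\le C_1(1+\Phi)$, and put
\[
\rho(t,\mu)=\min\{1,\eps(1+\Phi)^\delta\},\qquad\delta=\min\{1,\eta_0/(2C_1)\}.
\]
Set $w^\eps=(1-\rho)w+\rho\psi$ and $\eta=\eps\eta_0/2$. Then $w^\eps$ is lower semicontinuous, $w^\eps\ge w$, and $w^\eps\to w$ pointwise as $\eps\to0$. We claim that
\begin{gather}
\Mc w^\eps\le w^\eps-\eta(T-t),\label{eq:S1}\\
\partial_tw^\eps+\Lc^aw^\eps+f(\cdot,a)+\Jc w^\eps\le-\eta(1+m+a^2)\quad\text{on }\{\rho<1\},\text{ for all }a,\label{eq:S2}
\end{gather}
where \eqref{eq:S2} is meant in the viscosity sense.

Let $\mu'=\mu\oplus(i,\xi)$ and $\rho'=\rho(t,\mu')\ge\rho$. Using $w\ge\Mc w$ and \eqref{eq:barrier}, we get
\[
w^\eps(\mu')\le w^\eps(\mu)+(\rho'-\rho)(\psi-w)(\mu)-\rho'\eta_0(T-t).
\]
The middle term vanishes if $K<\infty$. If $K=\infty$, concavity gives $\rho'-\rho\le\delta\rho(T-t)/(1+\Phi)$, so the middle term is at most $\rho\eta_0(T-t)/2$. Since $\rho\ge\eps$, \eqref{eq:S1} follows.

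Next let $\varphi$ touch $w^\eps$ from below at a point where $\rho<1$. Then $\tilde\varphi=(\varphi-\rho\psi)/(1-\rho)$ touches $w$ from below. We have $\partial_t\rho\le0$, $\rho(t,\mu^{-i})\le\rho(t,\mu)$ and $w\le\psi$. At the contact point, therefore,
\[
\partial_t\varphi\le(1-\rho)\partial_t\tilde\varphi+\rho\,\partial_t\psi,\qquad\Jc w^\eps\le(1-\rho)\Jc w+\rho\,\Jc\psi.
\]
As $\rho$ does not depend on $x$, combining the inequalities for $w$ and $\psi$ gives \eqref{eq:S2}. It extends to closed subjets, because $\Jc$ is a finite sum and $w^\eps$ is lower semicontinuous.

\medskip\noindent\emph{Step 2: a penalty in space.} Suppose that $u>w$ at some point $(t_0,x_0,\mu_0)$. Fix $\eps$ such that $3\Delta:=(u-w^\eps)(t_0,x_0,\mu_0)>0$. For a smooth function $\chi(t,x)$, write
\[
\Gc^a\chi=(\partial_t+\Lc^a)\chi+\sum_{i:\,n_i>0}\ell_i\big[\chi(t,\Gamma(t,x,\zeta_i))-\chi(t,x)\big].
\]
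We choose $\chi\ge0$ so that, for all small $\beta>0$,
\begin{equation}\label{eq:chi}
\beta\,\Gc^a\chi(t,x,\mu)+\beta\,\Gc^a\chi(t,y,\mu)\le\tfrac\eta4(1+m+a^2)
\end{equation}
whenever $u(t,x,\mu)-w^\eps(t,y,\mu)>\beta\chi(t,x)+\beta\chi(t,y)$.

If $K=\infty$, take $\chi=\log\br x$. By (A3), $\Gc^a\chi\le C(1+m+|a|)$, and \eqref{eq:chi} follows.

If $K<\infty$, take $\chi=e^{\lambda(T-t)}\br x^4$ and write $\beta_t=\beta e^{\lambda(T-t)}$. At the points considered, the growth bounds give $\beta_t\max(\br x,\br y)^2\le C_2$, with $C_2$ independent of $\beta$ and $\lambda$. By Young's inequality,
\[
\beta\,\Gc^a\chi(t,x,\mu)\le\beta_t\big[(C-\lambda)\br x^4+C\br x^3|a|\big]\le\beta_t\br x^4\Big(C-\lambda+\frac{2C^2C_2}\eta\Big)+\frac\eta8a^2.
\]
The same bound holds at $y$, so a large $\lambda$ gives \eqref{eq:chi}.

In both cases, fix $\beta$ so small that also $2\beta\chi(t_0,x_0)\le\Delta/2$.

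\medskip\noindent\emph{Step 3: localization.} For $\beta'>0$ and $j\ge1$, put $\pi(t)=\beta'\big(\frac1t+\log\frac T{T-t}\big)$ and
\[
F_j(t,x,y,\mu)=u(t,x,\mu)-w^\eps(t,y,\mu)-\beta\chi(t,x)-\beta\chi(t,y)-\pi(t)-\tfrac j2|x-y|^2.
\]
If $\rho=1$, then $K=\infty$ and $w^\eps(t,y,\mu)=\psi(t,\mu)\ge u(t,x,\mu)$. So on $\{F_j>\Delta\}$ we have $\rho<1$, and $\Phi$ is bounded there. By the growth bounds, there is $R$, independent of $\beta'$ and $j$, such that on this set
\begin{equation}\label{eq:bounds}
|x|+|y|+\Phi+\pi(t)+j|x-y|^2\le R.
\end{equation}

By \eqref{eq:termcomp} and compactness, there is $h_0>0$ such that $u(t,x,\mu)-w(t,y,\mu)<\Delta$ whenever $|x|,|y|\le R$, $|x-y|\le h_0$ and $(1+m)(T-t)\le h_0$. Now fix $\beta'\le\eta h_0/4$ with $\pi(t_0)\le\Delta/2$. For large $j$, every point of $\{F_j>\Delta\}$ has $(1+m)(T-t)>h_0$, and hence
\begin{equation}\label{eq:pi}
\pi'(t)\le\frac{\beta'}{T-t}\le\frac\eta4(1+m).
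\end{equation}
By \eqref{eq:bounds}, these points also satisfy $\iota\le t\le T-\iota$ and $m\le R/\iota$, for some $\iota>0$ independent of $j$.

The suprema $S_j=\sup F_j$ are finite, nonincreasing in $j$, and at least $2\Delta$. For large $j$, choose a book $\mu$ with $\sup F_j(\cdot,\mu)\ge S_j-1/j$. Then choose a maximizer $(t,x,y)$ of $F_j(\cdot,\mu)$, which exists by upper semicontinuity and \eqref{eq:bounds}. We omit the dependence of these points on $j$. Since $S_{j/2}\ge S_j-1/j+\frac j4|x-y|^2$ and $S_j$ converges, we have $j|x-y|^2\to0$.

\medskip\noindent\emph{Step 4: the obstacle is not active.} Suppose that $u\le\Mc u$ at $(t,x,\mu)$. Then some $\mu'=\mu\oplus(i,\xi)$ has $u(t,x,\mu')\ge u(t,x,\mu)-1/j$. By \eqref{eq:S1},
\[
F_j(t,x,y,\mu')\ge S_j-2/j+\eta\iota,
\]
which is impossible for large $j$. So we can choose a number $u_0$ with $\Mc u(t,x,\mu)<u_0<u(t,x,\mu)$.

\medskip\noindent\emph{Step 5: conclusion.} Replace $u(\cdot,\cdot,\mu)$ by $\tilde u=\max(u(\cdot,\cdot,\mu),u_0)$ in $F_j(\cdot,\mu)$. The point $(t,x,y)$ remains a local maximum, because $w^\eps$ is lower semicontinuous. Near $(t,x)$ we have $\Mc u<u_0$. Where $\tilde u=u_0$, every superjet of $\tilde u$ has time component zero. At the other nearby points, it is a superjet of $u$ and the subsolution inequality applies. Together with \eqref{eq:S2}, this verifies the hypothesis of the theorem on sums for $U=\tilde u-\beta\chi$ and $V=w^\eps+\beta\chi$.

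Since $u(t,x,\mu)>u_0$, the subsolution inequality passes to the closed superjet at $(t,x)$ by upper semicontinuity. Let $a$ attain the supremum in that inequality. Subtract \eqref{eq:S2} at $(t,y)$ with the same $a$. By \eqref{eq:sums} and (A2), the terms coming from $j(x-y)$, $A_1$ and $A_2$ contribute at most $Cj|x-y|^2$. By (A4), the running rewards contribute at most $C(1+|a|)|x-y|$. For the execution terms, we use (A2) and
\[
F_j\big(t,\Gamma(t,x,\zeta_i),\Gamma(t,y,\zeta_i),\mu^{-i}\big)\le F_j(t,x,y,\mu)+1/j.
\]
Since $m\le R/\iota$, we obtain, with $C$ independent of $j$,
\begin{align*}
\eta(1+m+a^2)\le{}&\pi'(t)+\beta\,\Gc^a\chi(t,x,\mu)+\beta\,\Gc^a\chi(t,y,\mu)+C\big(j|x-y|^2+1/j+(1+|a|)|x-y|\big)\\
&+\sum_{i:\,n_i>0}\ell_i\big|c(t,x,n_i,\zeta_i,p_i)-c(t,y,n_i,\zeta_i,p_i)\big|.
\end{align*}
The last sum tends to zero, because $c$ is uniformly continuous on compact sets. By \eqref{eq:chi} and \eqref{eq:pi}, the right side is at most $(\eta/2+o(1))(1+m+a^2)$ as $j\to\infty$. This is a contradiction, so $u\le w$.
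\end{proof}

\end{document}
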